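# Trading Resolution for Gray Levels: The Wavelet Representation of Digital Images

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An orthonormal wavelet representation divides a real-valued image into channels, none of which constrains the others. A digitizer, however, produces integers. We ask how precisely each channel must be known in order to recover a digital image. For the symmetric Franklin (Battle–Lemarié) filters of order at least two, in any dimension and at any fixed pyramid depth, we prove that to leading order only the total precision matters. A finite image of any size with $B$ bits per pixel is recovered exactly from *every* allocation of bits among the channels that averages at least $B+C\sqrt{B\log B}$ bits per pixel. If all the bits go to one channel, $B+C\log B$ suffice. Thus, as $B$ grows, the coarsest approximation or any single detail signal encodes the whole image at asymptotically no extra cost. Dually, the error made in rounding an image to integers can be distributed among the channels at will, provided that a geometric mean of the tolerances is large enough. Recovery from one channel fails for every finite filter at sufficient depth. The proof combines a Wronskian estimate with Minkowski's theorem on successive minima.

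## 1. Introduction

A digital image is limited in two ways: it has finitely many pixels per unit length, and each pixel takes finitely many gray levels. Mallat's wavelet representation [10] describes the first limitation. It splits the output of the digitizer into a coarse approximation and detail signals, which carry the information lost between successive resolutions. These channels are orthogonal, and together they have as many samples as the image has pixels. For real-valued images, none can be dropped.

The second limitation appears in [10] when coding is discussed. Following Woods and O'Neil [19], it is proposed there to quantize each channel with its own precision. Since the pixels were integers to begin with, one can ask: **which choices of precision lose nothing?** In particular, can a missing channel be compensated by keeping more digits of another?

For the Haar filter it cannot, because a sum of two integers has no further digits. The experiments of [10] use a Franklin filter, whose transfer function contains a square root. We show that this square root makes resolution and precision exchangeable at the best possible rate. For example, a picture with $B$ bits per pixel is determined by its approximation $J$ levels down the pyramid, rounded to $4^JB+O_J(\log B)$ bits per sample. This approximation has $4^J$ times fewer samples than the picture, and the precision needed does not depend on the size of the picture.

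Recovery of finite-valued signals from decimated data has been studied before, most closely by Sarangi, Hattori, Komiyama and Pal [14], who treat binary sequences and one-pole filters. We know of no earlier result giving the optimal rate for a prescribed wavelet filter, or for arbitrary allocations among its channels.

We first describe the filters and channels. We then construct integer patterns with prescribed amplitudes in each channel, and derive from them a decoder and a rounding procedure. Applications to coding and textures follow, together with a comparison with earlier work. Theorems 1 to 3 are proved in the appendices.

## 2. Filters and channels

We identify an array $f$ on $\mathbf Z^d$ with the series $f(z)=\sum_\nu f(\nu)z^\nu$, and write $\tilde f(z)=f(z_1^{-1},\dots,z_d^{-1})$. Products of points of the torus $|z_1|=\dots=|z_d|=1$ are taken coordinatewise. "Polynomial" means Laurent polynomial, so a finite digital image is an integer polynomial. Logarithms are to base 2.

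### 2.1. Characterization of the filters

The orthonormalization in Appendix 1 of [10] leads to quadrature filters of the form

$$H(z)=p(z)\sqrt{\frac{E(z)}{E(z^2)}},\qquad |H(z)|^2+|H(-z)|^2=1\quad(|z|=1). \tag{1}$$

We suppose that $p$ is a polynomial with rational coefficients and that $E$ is an integer polynomial, positive on the unit circle. In particular $E(1/z)=E(z)$.

Let $Z$ be the set of zeros of odd multiplicity of $E$ in $\mathbf C\setminus\{0\}$. We say that $H$ has *irrational aliasing* if $Z\ne-Z$. This means that $H(-z)/H(z)$ is not a rational function.

The Franklin filter of order $m$ [1, 8, 10], with the usual half-sample delay for odd $m$, is given by

$$p(z)=z^{-\lfloor m/2\rfloor}\Big(\frac{1+z}2\Big)^m,\qquad E(e^{i\omega})=(2m-1)!\sum_{k\in\mathbf Z}\Big(\frac{2\sin(\omega/2)}{\omega+2k\pi}\Big)^{2m}.$$

Here $E$ is an Euler–Frobenius polynomial. It has integer coefficients, and its $2m-2$ zeros are simple and negative [15]. For instance, $E=z^{-1}+4+z$ when $m=2$. Hence every Franklin filter of order $m\ge2$ has irrational aliasing. The figures of [10] use $m=4$.

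### 2.2. The channels of the pyramid

Fix a depth $J\ge1$, and put $L=2^J$ and $M=L^d$. Let

$$G(z)=zH(-1/z),\qquad H_j(z)=\prod_{i=0}^{j-1}H(z^{2^i}),\qquad G_j(z)=H_{j-1}(z)\,G(z^{2^{j-1}}).$$

A *channel* $c$ of depth $j$, $1\le j\le J$, has a transfer function $A_c(z)=F_1(z_1)\cdots F_d(z_d)$ with each $F_i\in\{H_j,G_j\}$. The choice $F_1=\dots=F_d=H_j$ is kept only for $j=J$, where it gives the coarse approximation. The other channels are the detail signals.

The channel is sampled on $\Lambda_c=2^j\mathbf Z^d$, with density $\rho_c=2^{-jd}$. These densities sum to 1. Its output is

$$T_cf(k)=\sum_\nu A_c(\nu-k)f(\nu),\qquad k\in\Lambda_c ,$$

extended by zero outside $\Lambda_c$.

The arrays $\rho_c^{-1/2}A_c(\cdot-k)$, $k\in\Lambda_c$, form an orthonormal basis of $\ell^2(\mathbf Z^d)$. They decay exponentially, since $A_c$ is analytic near the torus. So for bounded $f$ and finitely supported $P$,

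$$f=\sum_c\rho_c^{-1}A_c\,T_cf,\qquad \langle P,f\rangle=\sum_c\rho_c^{-1}\langle T_cP,T_cf\rangle. \tag{2}$$

Let $\Gamma_c$ be the group of points $\zeta$ whose coordinates are $2^j$-th roots of unity. It has $1/\rho_c$ elements. We write $\Gamma$ for this group when $j=J$.

Put $w(z)=\prod_i\sqrt{E(z_i)}$. The square roots in $H_j$ telescope. Moreover $\sqrt{E(-z)}=E(-z)\sqrt{E(z)}\big/\sqrt{E(z)E(-z)}$, and the denominator is a function of $z^2$. Therefore

$$A_c=R_c\,w\,U_c,\qquad T_cP(z)=\rho_c\,U_c(z)\sum_{\zeta\in\Gamma_c}(\tilde R_c\,w\,P)(\zeta z). \tag{3}$$

Here $R_c$ is a nonzero integer polynomial. The function $U_c=\tilde U_c$ is positive and analytic on the torus, and is invariant under $z\mapsto\zeta z$ for $\zeta\in\Gamma_c$.

Throughout, $C$ denotes a positive constant that may change from line to line and depends only on $H$, $d$ and $J$.

## 3. Quantization of the wavelet representation

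### 3.1. Integer patterns with prescribed amplitudes

We assign a tolerance $t_c>0$ to each channel, with $2^{-B}\le t_c\le2^B$ for some integer $B\ge2$. Put

$$\tau=\sum_c\rho_c\log t_c,\qquad \Omega=\begin{cases}\log B&\text{if all the }t_c\text{ but at most one are equal,}\\ \sqrt{B\log B}&\text{otherwise.}\end{cases}$$

The number $2^\tau$ is the volume per pixel of the set of real images that satisfy $\|T_cf\|_\infty\le t_c$ for all $c$.

Every array has a polyphase decomposition $P(z)=\sum_r z^rP^{(r)}(z^L)$, with $r\in\{0,\dots,L-1\}^d$. We call $M$ polynomials $P_1,\dots,P_M$ a *complete family* if $\Delta=\det\big(P_i^{(r)}\big)_{i,r}$ is not the zero polynomial.

**Theorem 1**

*Let $H$ be a filter (1) with irrational aliasing, and let $\tau=0$. There is a complete family of integer polynomials $P_1,\dots,P_M$, supported in a cube of side at most $CB^2$, such that*

$$\|T_cP_i\|_1\le 2^{C\Omega}\,t_c\qquad\text{for all }i\text{ and }c.$$

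Appendices 1 to 3 give the proof. A Wronskian shows that no integer pattern in the cube is much smaller than volume predicts. Minkowski's theorem then forces most directions of the lattice to contain patterns that are not much larger. The gain is that these patterns have a fixed support, while their translates control images of every size.

### 3.2. Reconstruction and rounding

**Theorem 2**

*Let $H$ be a filter (1) with irrational aliasing.*

*(a) If $\tau\le-C\Omega$, every finitely supported integer image $X$ is determined by any data $(y_c)$ with $\|y_c-T_cX\|_\infty\le t_c$ for all $c$. More generally, there is a nonzero integer polynomial $\Delta_0$, independent of $X$, such that these data determine $\Delta_0X$ for every bounded integer image $X$.*

*(b) If $\tau\ge C\Omega$, then for every bounded real image $f$ there is a bounded integer image $X$ with $\|T_c(X-f)\|_\infty\le t_c$ for all $c$.*

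*(c) The first conclusion of (a) is false whenever $\tau\ge C$. The conclusion of (b) is false whenever $\tau\le-C$.*

The proof is in Appendix 4. Up to the error term, the single number $\tau$ decides both problems, however unevenly the tolerances are chosen.

The decoder in (a) is explicit once the patterns are known. One filters the data with the arrays $T_cP_i$, adds the channels and rounds to the nearest integer. One then applies the adjugate of the polyphase matrix and divides by its determinant. For fixed tolerances and a fixed range of gray levels, the filters can be truncated, and the number of arithmetic operations is proportional to the number of pixels.

### 3.3. Filters for which a channel is not enough

**Theorem 3**

*In each of the following cases there is a nonzero finitely supported integer image $X$ with $T_cX=0$.*

*(a) $H$ is a filter (1) without irrational aliasing, and $c$ is any channel.*

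*(b) $H$ is any real filter with finitely many taps, and the depth of $c$ exceeds a bound depending only on the number of taps.*

Appendix 5 gives the proof. In these cases no precision allows all digital images to be recovered from channel $c$. Part (a) shows that, within the class (1), the hypothesis of Theorem 2(a) is exactly the right one. Part (b) applies to the Daubechies filters [6], and to any fixed truncation of a Franklin filter.

## 4. Applications

The first application is signal coding. Let $C_0=\max(1,\max_c\|A_c\|_1)$. If $X$ has gray levels in $\{0,\dots,2^B-1\}$, its channels take values in $[-C_02^B,C_02^B]$. To *quantize channel $c$ with $B_c$ bits* is to divide this interval into $2^{B_c}$ equal cells and record the cell of each sample. When $B_c=0$ the channel is discarded.

**Theorem 4**

*Let $H$ be a filter (1) with irrational aliasing, and let $B\ge2$. An image supported in a given cube, with gray levels in $\{0,\dots,2^B-1\}$, is determined by its quantized channels whenever*

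$$\sum_c\rho_cB_c\ \ge\ B+C\sqrt{B\log B}.$$

*If only one channel is kept, $\rho_cB_c\ge B+C\log B$ suffices. In both cases only the samples within distance $CB$ of the cube are needed.*

*Proof.* The centers of the cells have error at most $t_c=C_02^{B-B_c}$. Write $\Omega(B)$ for the relevant one of the two error terms. Reducing all the $B_c$ by a common real factor only increases the $t_c$, so we may assume that $\tau=-C'\Omega(B)$, with $C'$ a large constant.

Then $|\log t_c|\le\kappa B$ for an integer $\kappa=O(C')$. Since $\Omega(\kappa B)\le\sqrt{\kappa(1+\log\kappa)}\,\Omega(B)$, Theorem 2(a) applies with $\kappa B$ in place of $B$ once $C'$ is large enough. At distance more than $CB$ from the cube, exponential decay gives $|T_cX|\le2^{-\kappa B}\le t_c$, so those samples may be replaced by zero. ∎

As the cube grows, the cost per pixel tends to $\sum_c\rho_cB_c$, and no lossless code can use fewer than $B$ bits per pixel. The leading term is therefore optimal for every allocation. Since errors of size $t_c$ are allowed, the filters $A_c$ may also be truncated, to a length proportional to $B$.

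The second application concerns textures. Let $X$ be a stationary random field with gray levels in $\{0,\dots,2^B-1\}$, and suppose that $X-\mathbf EX$ has an absolutely continuous spectral measure. Any one channel, quantized as in Theorem 4, determines $\Delta_0X$. The symbol $\Delta_0$ vanishes only on a null set of the torus. Hence the translates of $\Delta_0(X-\mathbf EX)$ and those of $X-\mathbf EX$ have the same closed span in mean square. So $X$ is almost surely a function of that one quantized channel. For independent, identically distributed pixels, the Franklin channels are uncorrelated, and yet each of them determines all the others.

The third application is noise shaping. It is suggested in [10] that quantization noise should follow the sensitivity of the eye in each band. Theorem 2(b) achieves this in the maximum norm, with the output image itself integer-valued. Theorem 2(c) shows that a condition on $\tau$ cannot be avoided. Together they form a worst-case counterpart of the mean-square noise shaping theorem of Gerzon and Craven [7].

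We now compare these results with earlier work. Sarangi et al. [14] recover binary sequences from the decimated output of a one-pole filter, for almost every pole, with a noise margin that depends on the pole and the decimation. Their recursion splits the problem into independent blocks, and no such splitting is available for (1). They also note that a finite filter fails when it is shorter than the decimation step. Theorem 3(b) covers the cascaded filters of a pyramid, which are usually longer than that step.

Levinson and Viviano [9] recover integer signals of a given length from a few Fourier coefficients. For an ideal band-pass filter, the underlying rigidity is Szegő's theorem that a finite-valued sequence with a spectral gap is periodic; see [2]. Real interference alignment [11] exchanges dimensions for digits in memoryless channels with generic gains. Decoding integer combinations by filtering and rounding is the idea of integer-forcing equalization [12]. Integer wavelet transforms [3] are lossless by another mechanism, and keep every channel.

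The lower bound in Appendix 2 is of Roth–Schmidt type. The use of Wronskians for such bounds comes from Osgood [13] and the Chudnovskys [5]. The device of enlarging the family by monomial multiples is due to Steinmetz [16], and was used for function fields by Wang [18]. Those results measure growth or orders of vanishing, whereas we need the sizes of integer coefficients. Vojta [17] proves an ineffective Roth theorem over fields such as $\mathbf Q(z)$, with heights that grow with the degree. Theorem 2 concerns several linear forms at once, and is uniform in the degree.

## 5. Conclusion

For digital images and the Franklin filters of order at least two, the channels of the wavelet representation are interchangeable. Bits removed from one channel can be restored in any other, with an overhead of lower order than the bit depth. The cause is the square root introduced by symmetric orthonormalization.

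The results are asymptotic in $B$ at fixed depth. We have not estimated the growth of the constants with $J$, and we make no claim of a practical coder for 8-bit pictures. We do not know whether $\Omega$ can be replaced by a constant in Theorem 2.

## Appendices

### Appendix 1. A Wronskian that cannot be small

Let $H$ have irrational aliasing, and let $\theta=\sum_iz_i\,\partial/\partial z_i$. This operator commutes with the substitutions $z\mapsto\zeta z$.

Take one of the groups $\Gamma'=\Gamma_c$, a nonzero integer polynomial $Q$ and an integer $s\ge1$. Put $K=s|\Gamma'|$ and $Y_\zeta(z)=(wQ)(\zeta z)$. For $u$ on the torus, consider the $K$ functions of one variable

$$x\mapsto x^aY_\zeta(xu),\qquad 0\le a<s,\quad\zeta\in\Gamma',\quad |x|=1. \tag{4}$$

Their Wronskian with respect to $x\,d/dx$, evaluated at $x=1$, is

$$W(u)=\det\big[(\theta+a)^kY_\zeta(u)\big]_{0\le k<K,\ (a,\zeta)}.$$

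**Lemma 1.** *There is a point $u$ of the torus with $|W(u)|\ge e^{-CK^2}$.*

*Proof.* We first show that $W$ is not identically zero. Let $\mu_L$ be the group of $L$-th roots of unity. Choose $u$ so that $Q(\zeta u)\ne0$ for all $\zeta\in\Gamma'$ and the finite sets $u_i^{-1}\mu_LZ$, $1\le i\le d$, are pairwise disjoint. Almost every $u$ has these properties.

The zeros of odd multiplicity of $x\mapsto w^2(x\zeta u)$ in $\mathbf C\setminus\{0\}$ form the disjoint union of the sets $(\zeta_iu_i)^{-1}Z$. This union determines $\zeta$. Indeed, if $\xi Z=Z$ with $1\ne\xi\in\mu_L$, then some power of $\xi$ equals $-1$, which contradicts $Z\ne-Z$.

The rational functions $w^2(x\zeta u)$ thus lie in distinct classes modulo squares in $\mathbf C(x)$. Their square roots are eigenvectors for distinct characters of the Galois group of the field they generate, so they are linearly independent over $\mathbf C(x)$. The analytic functions (4) are therefore linearly independent over $\mathbf C$. Their Wronskian at $x$ is a power of $x$ times $W(xu)$, so $W\not\equiv0$.

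Next, induction on $k$ gives

$$(\theta+a)^k(wQ)=w\,(2w^2)^{-k}\,Q_{a,k},$$

where $Q_{a,0}=Q$ and $Q_{a,k+1}=2w^2(\theta+a)Q_{a,k}+(1-2k)\,\theta(w^2)\,Q_{a,k}$. These are integer polynomials.

Multiply column $(a,\zeta)$ of $W$ by $(2w^2(\zeta z))^K/w(\zeta z)$. Its entries become integer polynomials, independent of $\zeta$, evaluated at $\zeta z$. The new determinant $V$ is a nonzero polynomial with coefficients in $\mathbf Z[e^{2\pi i/L}]$.

A Galois automorphism of $\mathbf Q(e^{2\pi i/L})$ permutes the columns, so it sends $V$ to $\pm V$. Hence $V^2$ is a nonzero integer polynomial, and $|V(u)|\ge1$ somewhere on the torus. Finally, $|V|\le e^{CK^2}|W|$ on the torus. ∎

### Appendix 2. A lower bound for integer patterns

Assume the hypotheses of Theorem 1. Let $n=n_0B^2$, where $n_0$ is a large multiple of $L$ depending only on $H,d,J$. For a real array $P$ supported in the cube $\{0,\dots,n-1\}^d$, define

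$$q(P)^2=\sum_c\rho_c^{-1}t_c^{-2}\,\|T_cP\|_2^2 .$$

**Lemma 2.** *If $P$ is a nonzero integer array supported in this cube, then $q(P)\ge2^{-C\Omega}$.*

*Proof.* **A weighted norm.** Let $|\nu|=\sum_i|\nu_i|$ and $\|F\|_*=\sum_\nu|F(\nu)|e^{|\nu|/n}$. This norm is submultiplicative and invariant under $z\mapsto\zeta z$. For large $n_0$, the functions $w$, $A_c$ and $1/U_c$, and any fixed polynomial, have norm at most $C$. We claim that, with $\eta=Cn^dq(P)$,

$$\|T_cP\|_*\le\eta\,t_c,\qquad\|P\|_*\le C\eta\max_ct_c. \tag{5}$$

There are at most $Cn^d$ indices with $|k|\le2dn$, and each contributes at most $e^{2d}q(P)t_c$ to $\|T_cP\|_*$. For the other indices, choose $\gamma>0$ with $|A_c(\nu)|\le Ce^{-\gamma|\nu|}$. Then $|T_cP(k)|\le C\|P\|_1e^{-\gamma|k|/2}$, and $\|P\|_1\le n^{d/2}2^Bq(P)$ by (2). For large $n_0$ these indices contribute at most

$$C\|P\|_1e^{-\gamma n/4}\le Cn^dq(P)\,2^{-B}\le Cn^dq(P)\,t_c .$$

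This proves the first inequality of (5). The second follows from it and (2). Since $\log n\le C\Omega$, it suffices to show that $\eta\ge2^{-C\Omega}$.

**An upper bound for the Wronskian.** Say that a function of $x$ has *size* $g$ if, for every $k\ge0$, its $k$-th derivative with respect to $x\,d/dx$ at $x=1$ has modulus at most $3\,k!\,n^kg$. For $0\le a\le n$, the function $x^aF(xu)$ has size $\|F\|_*$, because $(|\nu|+a)^k\le k!\,n^ke^{(|\nu|+a)/n}$.

Take $u$ from Lemma 1. Suppose that a constant matrix $S$ transforms the functions (4) into functions of sizes $g_1,\dots,g_K$. Their Wronskian is $W(u)\det S$. Expanding this determinant and using Lemma 1 gives

$$|\det S|\le(Kn)^{CK^2}\,g_1\cdots g_K. \tag{6}$$

**All tolerances but one are equal.** Let channel $c$ have tolerance $t_0$ and all the others tolerance $t$. Take $\Gamma'=\Gamma_c$ and $s=1$. Then $K=1/\rho_c$, and $\tau=0$ reads $t_0t^{K-1}=1$.

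If $t_0\le t$, take $Q=\tilde R_cP$. By (5), each $Y_\zeta$ has norm at most $C\eta t$. By (3), their sum is $T_cP/(\rho_cU_c)$, which has norm at most $C\eta t_0$. Replace one of the $Y_\zeta$ by this sum.

If $t_0>t$, take $Q=\Phi P$, where

$$\Phi(z)=\prod_{\zeta\in\Gamma_c,\ \zeta\ne1}(R_cw^2)(\zeta z).$$

This nonzero polynomial has integer coefficients, by Galois invariance. By (2) and (3),

$$wQ=\rho_c^{-1}\,(\Phi R_cw^2)\,U_c\,T_cP+P',\qquad\|P'\|_*\le C\eta t .$$

The first term is invariant under $\Gamma_c$. Hence $\|Y_\zeta-Y_1\|_*\le C\eta t$, while $\|Y_1\|_*\le C\eta t_0$. Replace $Y_\zeta$ by $Y_\zeta-Y_1$ for each $\zeta\ne1$.

In both cases $\det S=1$, and (6) gives $1\le n^C\eta^Kt_0t^{K-1}=n^C\eta^K$. Thus $\eta\ge B^{-C}$.

**General tolerances.** Take $\Gamma'=\Gamma$ and $Q=P$. For each channel $c$ and each of the $\rho_cM$ cosets $\xi\Gamma_c$ in $\Gamma$, equation (3) gives

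$$\ell_{c,\xi}(z):=\frac{T_cP(\xi z)}{\rho_cU_c(\xi z)}=\sum_{\zeta\in\xi\Gamma_c}\tilde R_c(\zeta z)\,Y_\zeta(z).$$

By (5), $\|\ell_{c,\xi}\|_*\le C\eta t_c$. We write these $M$ identities as $\ell(z)=\mathbf R(z)Y(z)$, where $\mathbf R$ is a square matrix of polynomials independent of $P$.

The matrix $\mathbf R(z)$ is invertible at each point of the torus. To see this, note that the identities hold for all complex polynomials $P$, for which the vector $Y(z)$ is arbitrary. If $\ell(z)=0$, then (2) gives $P(\zeta z)=0$ for all $\zeta\in\Gamma$, so $Y(z)=0$. By compactness, the singular values of $\mathbf R(z)$ are at least $1/C$.

Fix $b\ge1$ such that, for all $u$, the matrix $x^b\mathbf R(xu)$ contains only the powers $x^0,\dots,x^{2b}$. Put

$$\sigma=\big\lceil\sqrt{B/\log B}\,\big\rceil,\qquad s=\sigma+2b,\qquad K=Ms .$$

We have $s\le n$ for large $n_0$. The $M\sigma$ functions $x^{a+b}\ell_{c,\xi}(xu)$, $0\le a<\sigma$, are linear combinations of the functions (4). Let $S_1$ be the $M\sigma\times K$ matrix of their coefficients.

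For a row vector $v=(v_0,\dots,v_{\sigma-1})$ with $v_a\in\mathbf C^M$, the row $vS_1$ lists the coefficients of $(\sum_av_ax^a)\,x^b\mathbf R(xu)$. Parseval's identity on $|x|=1$ therefore gives $\|vS_1\|_2\ge\|v\|_2/C$. Complete $S_1$ by $2bM$ orthonormal rows orthogonal to its row space. The resulting square matrix $S$ satisfies $|\det S|\ge C^{-K}$.

The rows of $S_1$ give, for each $c$, exactly $\rho_cM\sigma$ functions of size $C\eta t_c$. The added rows give functions of size $CK\eta2^B$. Since $\prod_ct_c^{\rho_c}=1$, inequality (6) yields

$$1\le(Kn)^{CK^2}\,\eta^K\,2^{2bMB}.$$

Hence $\log\eta\ge-CK\log(Kn)-2bMB/K\ge-C\sqrt{B\log B}$. ∎

### Appendix 3. Proof of Theorem 1

Keep $n$ and $q$ from Appendix 2, and put $D=n^d$.

**The determinant of $q^2$.** Let $\Pi_c$ be the orthogonal projection of $\ell^2(\mathbf Z^d)$ onto channel $c$. Then $q(P)^2=\langle\mathcal GP,P\rangle$, where $\mathcal G=\sum_ct_c^{-2}\Pi_c$.

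Let $n'=n+n_0B$, which is a multiple of $L$. On $n'$-periodic arrays, the $\Pi_c$ act as mutually orthogonal projections of ranks $\rho_cn'^d$. The periodized matrix

$$\mathcal G'(k,l)=\sum_{\nu\in\mathbf Z^d}\mathcal G(k,l+n'\nu)$$

therefore has determinant $2^{-2\tau n'^d}=1$, and all its eigenvalues are at least $4^{-B}$.

The kernels of the $\Pi_c$ decay exponentially away from the diagonal. For $k,l$ in the cube and $\nu\ne0$, we have $|k-l-n'\nu|\ge n_0B$. So for large $n_0$, the restrictions of $\mathcal G$ and $\mathcal G'$ to the cube differ by at most $4^{-B}$ in operator norm. It follows that $\mathcal G\le2\mathcal G'$ on the cube.

By eigenvalue interlacing, the determinant of the restriction of $\mathcal G'$ is at most the product of the $D$ largest eigenvalues of $\mathcal G'$. This product is at most $4^{B(n'^d-D)}$. Since $n'=n(1+1/B)$, we have $B(n'^d-D)\le2^dD$. The determinant of the quadratic form $q^2$ is thus at most $C^D$.

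**Successive minima.** Let $\lambda_1\le\dots\le\lambda_D$ be the successive minima of the norm $q$ on $\mathbf Z^D$. Minkowski's second theorem [4] bounds their product by $D^{D/2}$ times the square root of the determinant. Hence

$$\lambda_1\cdots\lambda_D\le(CD)^{D/2}.$$

By Lemma 2, each $\lambda_i$ is at least $2^{-C\Omega}$. With $i_0=D-D/M+1$, we obtain

$$\lambda_{i_0}^{D/M}\le(CD)^{D/2}\,2^{C\Omega D}.$$

As $\log D\le C\Omega$, this gives $\lambda_{i_0}\le2^{C\Omega}$. There are therefore $i_0$ integer arrays in the cube, linearly independent over $\mathbf R$, with $q(P)\le2^{C\Omega}$.

**Completeness.** Suppose that no $M$ of these arrays form a complete family. Then their polyphase vectors span a proper subspace of $\mathbf Q(z)^M$. So they all satisfy one relation $\sum_r\beta_rP^{(r)}=0$, with polynomials $\beta_r$ and some $\beta_{r_0}\ne0$.

The relation also holds on their real span, where it determines $P^{(r_0)}$ from the other $M-1$ components. That span then has dimension at most $(M-1)D/M=i_0-1$, a contradiction.

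We may thus select a complete family. The required bound follows from (5), since $\|\cdot\|_1\le\|\cdot\|_*$. ∎

### Appendix 4. Proof of Theorem 2

**(a)** Apply Theorem 1 to the tolerances $2^\tau/t_c$, with $2B$ in place of $B$. This changes $\Omega$ by at most a factor of 2. If the constant in the hypothesis is large enough, we obtain a complete family with

$$\sum_c\rho_c^{-1}\,t_c\,\|T_cP_i\|_1\le C\,2^{C\Omega+\tau}<\tfrac14 .$$

Let $X$ be a bounded integer image and $k\in\mathbf Z^d$. By (2), the integer $I_i(k)=\langle P_i(\cdot-Lk),X\rangle$ lies within $1/4$ of

$$\sum_c\rho_c^{-1}\sum_{\nu\in\Lambda_c}T_cP_i(\nu-Lk)\,y_c(\nu).$$

So rounding recovers it. In polyphase form, $I_i=\sum_r\widetilde{P_i^{(r)}}X^{(r)}$. Multiplying by the adjugate matrix gives $\tilde\Delta X^{(r)}$ for every $r$, and hence $\Delta_0X$ with $\Delta_0(z)=\tilde\Delta(z^L)$. If $X$ is finitely supported, division by $\Delta_0$ recovers $X$.

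**(b)** Apply Theorem 1 to the tolerances $2^{-\tau}t_c$, again with $2B$. We obtain a complete family with $\sum_i\|T_cP_i\|_1\le t_c$ for each $c$.

Multiplication by $\Delta$ is surjective on the space of all real arrays, because it is the transpose of the injective multiplication by $\tilde\Delta$ on polynomials. Using the adjugate matrix, we can therefore write

$$f=\sum_i\sum_kv_i(k)\,P_i(\cdot-Lk)$$

with real coefficients $v_i(k)$. The sum is locally finite, so the $v_i$ need not be bounded.

Replace each $v_i(k)$ by a nearest integer, and call the result $X$. Then $X-f$ is a sum of the same form with coefficients of modulus at most $1/2$. It is bounded, and $\|T_c(X-f)\|_\infty\le\frac12\sum_i\|T_cP_i\|_1\le t_c$.

**(c)** Fix an integer $\beta\ge\max_ct_c$. Consider the $\beta^{N^d}$ images supported in a cube of side $N$, with values in $\{0,\dots,\beta-1\}$. Outside a neighborhood of the cube whose width does not depend on $N$, they all satisfy $|T_cX|\le t_c/2$.

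This neighborhood contains at most $\rho_c(N+R)^d$ points of $\Lambda_c$, with $R$ independent of $N$. At each such point, cover the range of $T_cX$ by at most $3C_0\beta/t_c$ intervals of length $t_c$. There are at most

$$(3C_0\beta\,2^{-\tau})^{(N+R)^d}$$

combinations of intervals. If $2^\tau>3C_0$ and $N$ is large, two distinct images share a combination. The exact channels of one are then admissible data for both, so (a) fails.

Now suppose that the conclusion of (b) holds, and fix $0<\delta\le\min_ct_c$. Consider the bounded arrays $g$ with $\|T_cg\|_\infty\le t_c$ for all $c$. By (2), the restriction of $g$ to a cube of side $N$ is determined to within $C\delta$ by its channels, known to within $\delta$ on a neighborhood of the cube of fixed width.

These restrictions are therefore covered by at most $(3\cdot2^\tau/\delta)^{(N+R)^d}$ cubes of side $C\delta$ in $\mathbf R^{N^d}$, again with $R$ independent of $N$. By (b), they meet every class of $(\mathbf R/\mathbf Z)^{N^d}$. Comparing volumes gives

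$$1\le(C\delta)^{N^d}\,(3\cdot2^\tau/\delta)^{(N+R)^d}.$$

Taking $N^d$-th roots and letting $N\to\infty$ gives $2^\tau\ge1/(3C)$. ∎

### Appendix 5. Proof of Theorem 3

The channels are separable, so it suffices to construct $X$ in the variable $z_1$. We may thus take $d=1$.

**(a)** Factor $E(z)=\alpha z^kE_1(z)^2E_2(z)$ over $\mathbf Q$, where $E_2=\prod_{\lambda\in Z}(z-\lambda)$. Since $Z=-Z$, the polynomial $E_2$ is even. Hence

$$E(-z)/E(z)=(-1)^k\big(E_1(-z)/E_1(z)\big)^2 .$$

Positivity at $z=1$ shows that $k$ is even. Therefore $\sqrt{E(-z)/E(z)}$ belongs to $\mathbf Q(z)$.

Let $F\in\{H,G\}$ be the first filter applied in channel $c$. Then $\varrho(z)=\tilde F(-z)/\tilde F(z)$ belongs to $\mathbf Q(z)$, and $\varrho(z)\varrho(-z)=1$. At least one of $1-\varrho$ and $z(1+\varrho)$ is nonzero, and both satisfy

$$X(z)+\varrho(z)X(-z)=0 .$$

Multiplying by an even polynomial gives a nonzero integer polynomial $X$ with the same property. It is annihilated by the first filtering and decimation, so $T_cX=0$.

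**(b)** Let $H$ have $k$ taps. The taps of $G$ are the same up to order and sign. The coefficients of $H_j$ and $G_j$ are thus integer combinations of the $h=\binom{j+k-1}{k-1}$ monomials of degree $j$ in the taps. Hence $A_c=\sum_{l=1}^h\mu_lF_l$, with real numbers $\mu_l$ and integer polynomials $F_l$.

Require that no $\tilde F_lX$ contain an exponent divisible by $2^j$. These are $h$ homogeneous linear equations, over the field $\mathbf Q(z^{2^j})$, in the $2^j$ polyphase components of $X$. For large $j$ we have $h<2^j$, so there is a nonzero solution. Clearing denominators makes it an integer polynomial, and it satisfies $T_cX=0$. ∎
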